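# Chain Graph Models as Equilibria: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lauritzen and Richardson showed that a chain graph distribution with positive density is generated by running a feedback process to equilibrium in each chain component, and they derived a formula for the effect of interventions. Their proof takes the convergence of these processes as known. We give a short proof which includes the convergence. The idea is to subtract the square of an overlap measure from the transition kernel of two independent copies of the process. The iterates of what remains bound the distance from equilibrium, and a single integration forces them to vanish. The result holds in total variation, on arbitrary measurable state spaces and from every starting point.

KEYWORDS: Chain graph; Doob's theorem; feedback; Gibbs sampler; intervention; total variation.

## 1 Introduction

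Chain graph models originate with Lauritzen and Wermuth (1989) and Frydenberg (1990). They were given a causal meaning by Lauritzen and Richardson (2001), henceforth LR, who let the variables in each chain component interact until equilibrium while the parents of the component are held fixed. The main result of LR is their Proposition 6: this process generates any distribution which has a strictly positive density and is Markov with respect to the graph. Their formula (18) extends the result to interventions. For a recent development of these ideas, see Teh *et al.* (2026).

The proof in LR is brief because it presupposes that the Gibbs sampler converges to its target, and on a general state space this is where the difficulty lies. The customary justification is the theory of Harris chains (Tierney 1994; Roberts and Rosenthal 2004). Shorter routes have been found by Asmussen and Glynn (2011), Kulik and Scheutzow (2015) and Forré (2026), the last being the most elementary complete treatment known to us.

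In Section 3 we replace this theory by an argument of three paragraphs, which needs only Fubini's theorem and bounded convergence. In Section 4 we apply it to the four types of dynamics considered by LR, and obtain their proposition and their intervention formula together. For the two Gibbs samplers and the jump process nothing beyond basic measure theory is quoted. For diffusions we also quote Girsanov's formula, to write down the transition density. Section 5 compares the proof with earlier ones and records what it borrows from them.

## 2 Basic Concepts and Notation

### 2.1 The chain graph factorization

Let $\mathcal G$ be a chain graph on a finite set $V$. Number its chain components $\tau_1,\dots,\tau_p$ so that the parents $\mathrm{pa}(\tau_i)$ lie in earlier components. Each variable takes values in a measurable space $\mathcal X_v$ with a $\sigma$-finite measure $\mu_v$. For $B\subseteq V$, the corresponding products are $\mathcal X_B$ and $\mu_B$.

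Let $P$ be Markov with respect to $\mathcal G$, with a strictly positive density $f$. The only part of the Markov property we use is

$$f(x)=\prod_{i=1}^p f(x_{\tau_i}\mid x_{\mathrm{pa}(\tau_i)}).\tag{1}$$

This belongs to the definition in Section 3.1 of LR. If one starts from conditional independence instead, (1) is the chain rule combined with the independence of each component from the earlier ones, given its parents. We fix measurable versions of the factors which are positive and finite, and integrate to one for every value of the parents.

### 2.2 Kernels and equilibrium

For a kernel $K$ we write $Kg(x)=\int g(y)K(x,dy)$ and $\alpha K=\int K(x,\cdot)\,\alpha(dx)$. A distribution $\pi$ is *invariant* if $\pi K=\pi$. The *total variation distance* between distributions is

$$\|\alpha-\beta\|=\sup_{0\le g\le1}\left|\int g\,d\alpha-\int g\,d\beta\right|,$$

all functions being measurable. A Markov kernel $Q$ preserves the bounds $0\le g\le 1$, so

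$$\|\alpha Q-\beta Q\|\le\|\alpha-\beta\|.\tag{2}$$

We say that a process has *equilibrium* $\pi$ if, from every starting point, its distribution at time $t$ tends to $\pi$ in total variation.

## 3 Convergence to Equilibrium

Each process below has a transition kernel which dominates a fixed multiple of a positive transition density. The density need not be bounded away from zero.

**Proposition 1** *Let $K$ be a Markov kernel on a measurable space $E$, with invariant distribution $\pi$. Suppose that*

$$K(x,dy)\ge c\,k(x,y)\,\mu(dy)\quad\text{for all }x,\tag{3}$$

*where $c>0$, $\mu$ is $\sigma$-finite, each $k(x,\cdot)$ is a probability density, and $k$ is jointly measurable and positive $\pi\otimes\mu$-almost everywhere. Then $\|K^n(x,\cdot)-\pi\|\to0$ for every $x$.*

**Proof** For a pair $z=(x,x')$ let $m_z(dy)=c\min\{k(x,y),k(x',y)\}\,\mu(dy)$, and define kernels on $E\times E$ by

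$$L(z,\cdot)=K(x,\cdot)\otimes K(x',\cdot),\qquad S(z,\cdot)=m_z\otimes m_z,\qquad R=L-S.$$

Since $m_z$ lies below both $K(x,\cdot)$ and $K(x',\cdot)$, we have $0\le R\le L$. Hence the functions $r_n=R^n1$ decrease to a limit $r$ with values in $[0,1]$, and $r=Rr$ by bounded convergence.

For bounded $g$ put $\Delta g(z)=g(x)-g(x')$. Then $L\Delta g=\Delta Kg$, whereas $S\Delta g=0$ by symmetry. Thus $R\Delta g=\Delta Kg$, and by iteration $R^n\Delta g=\Delta K^ng$. If $0\le g\le1$, then $|\Delta g|\le1$ and so

$$|K^ng(x)-K^ng(x')|\le r_n(x,x').\tag{4}$$

Integrating over $x'$ gives $\|K^n(x,\cdot)-\pi\|\le\int r_n(x,x')\,\pi(dx')$. It therefore suffices to show that $r=0$ everywhere.

The distribution $\Pi=\pi\otimes\pi$ is invariant for $L$, and $Sr=Lr-r$. Hence

$$\int Sr\,d\Pi=0.\tag{5}$$

So for $\Pi$-almost every $z$ we have both that $Sr(z)=0$ and that the density of $S(z,\cdot)$ is positive $\mu\otimes\mu$-almost everywhere. Any one such $z$ shows that $r=0$ outside a $\mu\otimes\mu$-null set. By (3), every $L(z,\cdot)$ then gives mass at least $c^2$ to $\{r=0\}$, whence

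$$r=Rr\le Lr\le(1-c^2)\sup r.$$

Thus $\sup r=0$. □

## 4 Feedback Models

### 4.1 Dynamics within a single component

We begin with one component $\tau=\{1,\dots,d\}$ and a fixed value of its parents, which is suppressed in the notation. Thus $\pi$ is a distribution on $\mathcal X_\tau$ with a strictly positive density $f$ relative to $\mu=\mu_\tau$. For each type of dynamics in Section 6.1 of LR, we check that $\pi$ is invariant and that the kernel $K$ over a suitable period satisfies the hypotheses of Proposition 1.

#### 4.1.1 Systematic updating

Let $Q_v$ be the kernel which redraws coordinate $v$ from the conditional density

$$q_v(y_v\mid x_{-v})=\frac{f(y_v,x_{-v})}{\int f(u,x_{-v})\,\mu_v(du)},\tag{6}$$

where $x_{-v}$ denotes the other coordinates. On the null set where the denominator is infinite, any measurable choice of probability density may be used.

Redrawing a coordinate from its conditional distribution leaves the joint distribution unchanged, so $\pi Q_v=\pi$. A full sweep $K=Q_1\cdots Q_d$ has transition density

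$$k(x,y)=\prod_{v=1}^d q_v(y_v\mid y_1,\dots,y_{v-1},x_{v+1},\dots,x_d).$$

Each factor is positive almost everywhere, so (3) holds with $c=1$.

#### 4.1.2 Random updating

Here one step has kernel $d^{-1}\sum_vQ_v$, which preserves $\pi$. The kernel for $d$ steps satisfies

$$K=\Big(d^{-1}\sum_vQ_v\Big)^d\ge d^{-d}\,Q_1\cdots Q_d.$$

Thus (3) holds with the same $k$ and with $c=d^{-d}$.

#### 4.1.3 Reversible jump processes

Here the state space is countable and $\mu$ is counting measure. Single coordinates jump in continuous time, at a total rate below one. LR ask for suitably chosen rates, which we take to mean that the process is irreducible and in detailed balance with $f$. Both properties are necessary for a reversible process to have equilibrium $\pi$.

Let $J$ be the stochastic matrix with the rates as its off-diagonal entries. The transition matrix over time $t$ is $K_t=e^{-t}\sum_n t^nJ^n/n!$. Detailed balance gives $\pi J=\pi$ and hence $\pi K_t=\pi$. Irreducibility makes every entry of $K=K_1$ positive, so (3) holds with $c=1$.

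#### 4.1.4 Diffusions

Here $\mu$ is Lebesgue measure on $\mathbb R^d$, and $dX=b(X)\,dt+dW$ with $b=\frac12\operatorname{grad}\log f$. We assume that $f$ is twice continuously differentiable and that the process does not explode. This follows from the conditions of Roberts and Tweedie (1996), to which LR refer.

Girsanov's formula (Liptser and Shiryaev 2001, Chapter 7) states that, for locally Lipschitz $b$ and in the absence of explosion, the path on $[0,t]$ has density

$$\exp\Big\{\int_0^tb(\omega_s)\cdot d\omega_s-\frac12\int_0^t|b(\omega_s)|^2ds\Big\}$$

relative to Brownian motion with the same starting point. Apply Itô's formula to $\frac12\log f(\omega_s)$ and condition on the end point. This gives the transition density

$$k_t(x,y)=\{f(y)/f(x)\}^{1/2}\,\varphi_t(y-x)\;\mathbf E\exp\Big\{-\frac12\int_0^t(\operatorname{div}b+|b|^2)(\omega_s)\,ds\Big\},$$

where $\varphi_t$ is the $\mathcal N(0,tI)$ density and $\omega$ is now a Brownian bridge from $x$ to $y$.

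This density is positive, so (3) holds for $t=1$ with $c=1$. Reversing the bridge shows that $f(x)k_t(x,y)=f(y)k_t(y,x)$, and integrating over $x$ shows that $\pi$ is invariant.

### 4.2 Intervention within a single component

An *intervention by replacement* holds the variables in a set $A$ at a value $x_A^*$ and leaves the rules for updating the others unchanged. Put $B=\tau\setminus A$. The conditional density

$$f(x_B\mid x_A^*)=f(x_B,x_A^*)/Z,\qquad Z=\int f(x_B,x_A^*)\,\mu_B(dx_B),$$

is defined when $Z<\infty$. If $B$ is empty it equals one, and there is nothing to update.

In continuous time, the assumptions of irreducibility and non-explosion refer to the process which is actually run, with $x_A^*$ held fixed. For the Gibbs samplers no assumption is needed.

**Proposition 2** *If $Z<\infty$, then under each of the four types of dynamics the variables in $B$ have an equilibrium, with density $f(x_B\mid x_A^*)$.*

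**Proof** The constant $Z$ cancels from (6), from the equations of detailed balance, and from $\operatorname{grad}\log f$. The modified process is therefore one of the same type for the positive density $f(\cdot\mid x_A^*)$, and we may assume $A=\emptyset$.

By Section 4.1 and Proposition 1, the distribution after $n$ full periods tends to $\pi$ from every starting point. The transition over an incomplete period preserves $\pi$, so by (2) it cannot increase the distance. □

### 4.3 Generating processes and intervention for chain graphs

We now return to the whole graph. Give each component one of the four types of dynamics for the density $f(x_{\tau_i}\mid x_{\mathrm{pa}(\tau_i)})$, depending measurably on the parents. For a starting value $x^0$, an intervention on $A\subseteq V$, and running times $t_1,\dots,t_p$, the generating process is

```
Set x to x⁰, and then x_A to x*_A;
For i = 1,...,p:
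    run the dynamics of τ_i for time t_i, with fresh randomness,
    changing only the variables in τ_i \ A;
Output x.
```

We allow $t_i=\infty$, meaning that the loop returns a draw from its equilibrium. The system of LR is the case where all running times are infinite. Their intervention formula is

$$f(x_{V\setminus A}\,\|\,x_A^*)=\prod_{i=1}^pf(x_{\tau_i\setminus A}\mid x_{\mathrm{pa}(\tau_i)},x_{\tau_i\cap A})\Big|_{x_A=x_A^*}.\tag{7}$$

It defines a distribution $P^*$ whenever the normalizer $Z$ of each factor is finite for almost all values of the parents outside $A$. This always holds if $A=\emptyset$ or the state spaces are discrete. In general it holds for almost every $x_A^*$, by Fubini's theorem.

The following contains both Proposition 6 and formula (18) of LR.

**Proposition 3** *Let $P$ have a strictly positive density and be Markov with respect to $\mathcal G$, and suppose that (7) is defined. For every $x^0$, the output $X_{V\setminus A}$ has distribution $P^*$ if all running times are infinite. Its distribution also tends to $P^*$ in total variation as $\min_it_i\to\infty$. Without intervention, $P^*=P$.*

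**Proof** By Proposition 2, the equilibrium of loop $i$ is the $i$th factor of (7), for almost every value of the earlier variables. Multiplying these conditional densities gives the first assertion. The last assertion is (1).

For the limit, take any sequence of running times, indexed by $n$, whose minimum tends to infinity. We use induction over the components. Let $u$ collect the variables outside $A$ in the first $i-1$ components. Write $\alpha_n$ for its distribution under the program and $\alpha$ for its distribution under $P^*$. Assume $\|\alpha_n-\alpha\|\to0$, which is trivial for $i=1$.

Let $G_n(u,\cdot)$ be the distribution returned by loop $i$, and $G(u,\cdot)$ its equilibrium. For any functions $0\le g_n(u,y)\le1$, the expectations of $g_n$ under $\alpha_n(du)G_n(u,dy)$ and $\alpha(du)G(u,dy)$ differ by at most

$$\|\alpha_n-\alpha\|+\int\left|\int g_n(u,y)\,\{G_n(u,dy)-G(u,dy)\}\right|\alpha(du).$$

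This tends to zero by Proposition 2 and bounded convergence. Choosing $g_n$ to attain the total variation distance to within $1/n$ completes the induction. □

The Gibbs updates entered only through invariance and positivity almost everywhere. Any other versions of the conditional densities (6) have these properties for almost all values of the parents. Hence the result for $A=\emptyset$ does not depend on the versions used.

## 5 Discussion

### 5.1 Comparison with earlier proofs

The passage from components to the whole graph is routine in any treatment. Complete proofs therefore differ mainly in how they establish convergence within a component.

- The route through Harris chains constructs a small set, proves that the chain returns to it, and couples or regenerates there. A further argument passes from almost every starting point to every one. Asmussen and Glynn (2011) shorten the recurrence step by means of the ergodic theorem.

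- Kulik and Scheutzow (2015) let two copies move independently until they enter a favourable set of pairs, and then attempt a maximal coupling. To obtain infinitely many attempts they use martingale convergence, Birkhoff's theorem and the strong Markov property.

- Forré (2026) avoids recurrence by an argument in three stages. He proves a uniform overlap bound for initial distributions dominated by a multiple of $\pi$ (his Proposition 23). He turns this into convergence by renormalizing the positive and negative parts of the discrepancy and reaching a contradiction (Proposition 14). He then treats arbitrary starting points by Lebesgue decomposition and truncation (Lemma 37).

- There are also arguments for particular dynamics. These use alternating projections for systematic updating (Diaconis *et al.* 2010), relative entropy for two variables (Yu 2008), or positive operator semigroups in continuous time (Gerlach and Glück 2017).

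The first three routes each isolate a set of states, pairs or distributions on which a uniform bound holds, and then show that this set is reached. Proposition 1 needs neither step. The overlap $m_z$ may be arbitrarily small, and the identity (5) does the work of both.

Those authors prove more general convergence theorems than LR require, but the saving is not merely due to the narrower hypothesis (3). In the appendix, the same argument gives the sufficiency of Forré's general criterion.

### 5.2 Sources of the argument

The use of two independent copies goes back to Doeblin (1938). Subtracting a minorant from a kernel is the basis of the splitting method of Athreya and Ney (1978) and Nummelin (1978). The measure $m_z$ is the familiar overlap from maximal coupling, and bounds like (4), based on a sub-Markov kernel on pairs, occur in Butkovsky and Veretennikov (2013). Testing against a sequence $g_n$, which avoids questions of measurability, appears in Scheutzow and Schindler (2020, Remark 5.7).

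The closest argument is that of Kulik and Scheutzow (2015), who also exploit the invariance of $\pi\otimes\pi$. The step we have not seen elsewhere is the removal of $m_z\otimes m_z$ from the product kernel. A maximal coupling removes more mass, but its remainder need not lie below $L$. Here the remainder does lie below $L$, so invariance can be applied to it directly.

### 5.3 Summary

The theorem is that of Lauritzen and Richardson, and the convergence statement behind it is classical. The contribution is the proof, which rests on the two identities $R\Delta g=\Delta Kg$ and $\int Sr\,d\Pi=0$.

## Appendix: A More General Criterion for Convergence

This appendix is not needed for Proposition 3. It shows that the method also yields the convergence criterion in Theorem A of Forré (2026).

**Proposition 4** *Let the Markov kernel $K$ on $E$ have invariant distribution $\pi$. Suppose that for each $N$*

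$$K^N(x,dy)=k_N(x,y)\,\pi(dy)+\sigma_N(x,dy),$$

*where $k_N\ge0$ is jointly measurable and $\sigma_N\ge0$. Suppose also that, as $N\to\infty$,*

(i) *$\sigma_N(x,E)\to0$ for every $x$;*

(ii) *$\pi\{y:k_N(x,y)=0\}\to0$ for $\pi$-almost every $x$.*

*Then $\|K^n(x,\cdot)-\pi\|\to0$ for every $x$.*

**Proof** Apply the construction in Proposition 1 to $K^N$, with $m_z(dy)=\min\{k_N(x,y),k_N(x',y)\}\,\pi(dy)$, and call the limit function $r^{(N)}$. The derivations of (4) and (5) are unchanged.

Choose one pair $z=(x,x')$ such that the integrand of (5) vanishes at $z$ for all $N$, and (ii) holds at $x$ and $x'$. Let $C_N$ be the set where $k_N(x,\cdot)$ and $k_N(x',\cdot)$ are both positive. Then $r^{(N)}$ vanishes $\Pi$-almost everywhere on $C_N\times C_N$, and $\pi(C_N)\to1$. Hence $\Pi$-almost every pair $(y,y')$ is a zero of some $r^{(N)}$. At such a pair, (4) and (2) give $\|K^n(y,\cdot)-K^n(y',\cdot)\|\to0$.

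By Fubini's theorem there is a set $F$ with $\pi(F)=1$ such that, for each $y\in F$, this holds for almost all $y'$. For $y\in F$ and any $0\le g_n\le1$, bounded convergence gives

$$K^ng_n(y)-\int g_n\,d\pi=\int\{K^ng_n(y)-K^ng_n(y')\}\,\pi(dy')\to0.$$

So the conclusion holds on $F$. For arbitrary $x$, write $K^n=K^NK^{n-N}$ and use bounded convergence on $F$ to obtain

$$\limsup_n\left|K^ng_n(x)-\int g_n\,d\pi\right|\le K^N(x,E\setminus F)\le\sigma_N(x,E).$$

The right-hand side tends to zero by (i). Since the $g_n$ were arbitrary, the result follows. □
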